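# A Short Proof of Equivariance for PDO-Based Spherical CNNs, with a Corrected Hidden Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Spherical CNNs can be built from partial differential operators (PDOs). The main theorem of (Shen et al. 2021) asserts that two such layers, an input layer Ψ and a hidden layer Φ, commute with all rotations. We prove the assertion about Ψ in full, using only the chain rule and associativity. The assertion about Φ, with the definition as printed, is false: it holds exactly when the derivative weights are uniform over the orientations. Our argument proves it in all those cases. It also proves it for arbitrary weights once orientations at nearby points are compared by parallel transport. For smooth signals, we then bound the discretization error of Ψ and of the corrected layer, assuming well-conditioned stencils and, for the corrected layer, Haar measure, C² weights and samples at transported frames.

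## Introduction

A network for spherical data should respond to a rotated input with a rotated output. The correlations of (Cohen et al. 2018) have this property. The PDO filters of (Jiang et al. 2019) lack it, but they are convenient on meshes. PDO-eS²CNNs (Shen et al. 2021) aim at both advantages, and Theorem 1 of that work states that their layers Ψ and Φ are SO(3)-equivariant.

These layers are defined by splitting a rotation R into a position and an orientation, and the orientation transforms in a complicated way. We undo the splitting before differentiating. The input layer then becomes one fixed derivative of x ↦ s(Ru(x)), where s is the signal and u is a fixed chart, and equivariance can be read off. The same step exposes a defect in Φ, which compares orientations at different points by means of the meridians.

This paper makes three contributions.

- We give a proof of a few lines that covers Ψ and a corrected hidden layer Φ^∥, for all weights and all smooth signals.
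- We show that the printed Φ is equivariant if and only if its derivative weights are uniform over SO(2), in which case it equals Φ^∥. **So the published theorem cannot be proved as literally stated.** We prove it for every choice of weights and measure for which it is true.
- We deduce equivariance of the corrected networks wherever they are defined, and a discretization error bound under explicit stencil, quadrature and sampling assumptions.

Related Work credits the ideas we use, and Prior Knowledge fixes notation. PDO Layers on the Sphere contains the main proof and a counterexample. Implementation treats the discrete layers. The proofs of the secondary results are in the Supplementary Material at the end.

## Related Work

The principle behind our proof is classical: left multiplication commutes with right multiplication. It gives the equivariance of group convolutions (Cohen and Welling 2016; Cohen et al. 2018). It also gives the standard construction of invariant differential operators, in which one differentiates f(g exp X) at X = 0 (Helgason 1984, Chapter II). (Smets et al. 2020) build networks from such operators. For PDO layers on Euclidean space, see (Shen et al. 2020; Jenner and Weiler 2022).

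Parallel transport of features is also an established idea. It is part of gauge equivariant CNNs (Cohen et al. 2019; de Haan et al. 2021), whose equivariance under isometries is developed in the language of bundles by (Weiler et al. 2021). Recently, (Williamson, Jeffrey, and Whiteway 2026) use it on the HEALPix grid, and write out the position-dependent shift of orientation caused by a rotation. That shift is the source of our counterexample.

We claim neither idea as new, and we invoke no theorem from these works. Our contribution is the direct reduction of the layers of (Shen et al. 2021) to associativity, together with the exact range of validity of their theorem. The main proof needs no Euler-angle calculation, no extension of the signal to ℝ³, no separate treatment of gradients and Hessians, and no bundle theory. We know of no shorter proof, and of no earlier report of the defect.

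We worked from the main text of (Shen et al. 2021). We did not have its supplementary proofs, so we make no line-by-line comparison with them. Our statements concern the printed definitions, not the software or the experiments.

## Prior Knowledge

### Parameterization of S² and SO(3)

Let n = (0,0,1)ᵀ and

$$
Z(\alpha)=\begin{bmatrix}\cos\alpha&-\sin\alpha&0\\ \sin\alpha&\cos\alpha&0\\0&0&1\end{bmatrix},\qquad
Y(\beta)=\begin{bmatrix}\cos\beta&0&\sin\beta\\0&1&0\\-\sin\beta&0&\cos\beta\end{bmatrix}.
$$

For $P=Z(\alpha)Y(\beta)n$ with $0\le\beta\le\pi$, put $\bar P=Z(\alpha)Y(\beta)$, taking $\alpha=0$ at the poles. The map $P\mapsto\bar P$ is smooth away from the poles.

We identify $A\in SO(2)$ with $\operatorname{diag}(A,1)$, so that SO(2) is the stabilizer of n. Every rotation factors uniquely as

$$
R=\bar P_RA_R,\qquad P_R=Rn,\quad A_R\in SO(2).
$$

We call R a *frame* at $P_R$. It is *nonpolar* if $P_R\ne\pm n$.

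### Group Actions and Equivariance

Inputs are functions $s\in C^\infty(\mathcal S^2)$, and feature maps are functions $F\in C^\infty(SO(3))$. We write $F(P,A)=F(\bar PA)$. A rotation g acts by

$$
\pi_g[s](P)=s(g^{-1}P),\qquad \pi_g[F](R)=F(g^{-1}R).
$$

A layer is *equivariant* if it commutes with every $\pi_g$. In (Shen et al. 2021), F and g are written $so$ and $\widetilde R$.

## PDO Layers on the Sphere

### Rotated Parameterized Differential Operators

For x in the open unit disc, let $u(x)=(x_1,x_2,\sqrt{1-|x|^2})^T$. The chart at P is $x\mapsto\bar Pu(x)$. A weight vector w determines the polynomial

$$
H(\xi;w)=w_1+w_2\xi_1+w_3\xi_2+w_4\xi_1^2+w_5\xi_1\xi_2+w_6\xi_2^2 .
$$

For $A\in SO(2)$ and a spherical function f that is smooth near P, (Shen et al. 2021) define

$$
\chi^{(A)}_w[f](P)=H(A^{-1}\nabla_x;w)\,\big[f(\bar Pu(x))\big]\Big|_{x=0}.
$$

We abbreviate the unrotated derivative $H(\nabla_x;w)[h](0)$ to $D_w[h]$.

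**Lemma 1.** *If $R\in SO(3)$ and f is smooth near $P_R$, then*

$$
\chi^{(A_R)}_w[f](P_R)=D_w\big[f(Ru(x))\big].
$$

*Proof.* Put $A=A_R$ and $h(x)=f(\bar P_Ru(x))$. Since $Au(x)=u(Ax)$, we have $f(Ru(x))=h(Ax)$. As $A^T=A^{-1}$, the chain rule gives $\nabla[h\circ A]=(A^{-1}\nabla h)\circ A$, and it does so for every smooth h. Apply this to each factor of each monomial of H, and set x = 0. ∎

### Equivariant Differential Operators

Let ν be a Borel measure on SO(2), and let $A\mapsto w_A\in\mathbb R^6$ be ν-integrable. The layers in equations (9) and (10) of (Shen et al. 2021) are

$$
\Psi[s](R)=\chi_w^{(A_R)}[s](P_R), \tag{1}
$$

$$
\Phi[F](R)=\int_{SO(2)}\chi_{w_A}^{(A_R)}\big[Q\mapsto F(\bar QA_RA)\big](P_R)\,d\nu(A). \tag{2}
$$

In (2) we follow their instruction to differentiate F as a spherical function with the fixed index $A_RA$. Since $\bar Q$ is discontinuous at the poles, (2) is in general defined only for nonpolar R.

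The frame $\bar QA_R$ is obtained by moving R to Q while keeping its angle with the meridian. The corrected layer moves R by parallel transport instead. For $v\in\mathcal S^2\setminus\{-n\}$, let

$$
\tau(v)=I+K+\frac{K^2}{1+v_3},\qquad K=vn^T-nv^T .
$$

This is the rotation taking n to v along the shortest arc. It is smooth in v, and $\tau(n)=I$. Define

$$
\Phi^{\parallel}[F](R)=\int_{SO(2)}\chi_{w_A}^{(A_R)}\big[Q\mapsto F\big(R\,\tau(R^{-1}Q)\,A\big)\big](P_R)\,d\nu(A). \tag{3}
$$

The charts, operators, weights and measure are the same as in (2).

Finally, define signed measures by $d\mu_k(A)=(w_A)_k\,d\nu(A)$. We call the derivative weights *uniform* if $\mu_2,\dots,\mu_6$ are multiples of Haar measure. When ν is Haar measure, this means that $(w_A)_2,\dots,(w_A)_6$ are constant almost everywhere.

**Theorem 1.** *Let $s\in C^\infty(\mathcal S^2)$, $F\in C^\infty(SO(3))$ and $g\in SO(3)$. For all weights and measures as above,*

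$$
\Psi[\pi_g[s]]=\pi_g[\Psi[s]],\qquad \Phi^{\parallel}[\pi_g[F]]=\pi_g[\Phi^{\parallel}[F]]. \tag{4}
$$

*If the derivative weights are uniform, then $\Phi[F]=\Phi^{\parallel}[F]$ at every nonpolar frame. In that case Φ, extended by continuity over the poles, is equivariant too.*

*Proof.* Put $t(x)=\tau(u(x))$. By Lemma 1,

$$
\Psi[s](R)=D_w\big[s(Ru(x))\big],\qquad
\Phi^{\parallel}[F](R)=\int D_{w_A}\big[F(R\,t(x)A)\big]\,d\nu(A). \tag{5}
$$

In these formulas, applying $\pi_g$ to the signal has the same effect as replacing R by $g^{-1}R$. Either way, the functions being differentiated become $s(g^{-1}Ru(x))$ and $F(g^{-1}R\,t(x)A)$. This proves (4).

For nonpolar R, Lemma 1 also gives

$$
\Phi[F](R)=\int D_{w_A}\big[F(r_R(x)A)\big]\,d\nu(A),\qquad r_R(x)=\overline{Ru(x)}\,A_R . \tag{6}
$$

So the k-th term of either hidden layer is the k-th monomial derivative, at x = 0, of $\int F(r(x)A)\,d\mu_k(A)$, with $r=r_R$ or $r=Rt$. Both choices have $r(0)=R$, so the terms with k = 1 agree. Both have $r(x)n=Ru(x)$, so they differ by a right factor in SO(2). Haar measure absorbs this factor, so for uniform derivative weights the terms with k ≥ 2 agree as well. ∎

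Formula (5) also shows that Ψ and Φ^∥ have smooth outputs on all of SO(3). The proof of (4) applies unchanged to polynomials H of any degree.

### Necessity of the Correction

We first record one expansion. The second row of $Z(\alpha)Y(\beta)$ is $(\sin\alpha\cos\beta,\ \cos\alpha,\ \sin\alpha\sin\beta)$. Fix $0<\beta<\pi$ and let $Q=Y(\beta)u(x)$. The angles of Q satisfy $\sin\alpha_Q\sin\beta_Q=Q_2=x_2$. Also $\beta_Q=\beta+O(|x|)$, and $\alpha_Q=O(|x|)$ modulo 2π. Hence

$$
\text{second row of }\ \overline{Y(\beta)u(x)}\ =\ (x_2\cot\beta,\ 1,\ x_2)+O(|x|^2). \tag{7}
$$

**Counterexample.** Write $A=Z(\theta)$. Take $d\nu=d\theta/2\pi$, $H(\xi;w_A)=\xi_2\cos\theta$, and

$$
F(R)=3+R_{23}+R_{21}.
$$

By (7),

$$
F\big(r_{Y(\beta)}(x)Z(\theta)\big)=3+x_2+x_2\cot\beta\cos\theta+\sin\theta+O(|x|^2).
$$

Therefore (6) gives

$$
\Phi[F](Y(\beta))=\int_0^{2\pi}\cos\theta\,(1+\cot\beta\cos\theta)\,\frac{d\theta}{2\pi}=\frac12\cot\beta .
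$$

Let $g=Y(\pi/4)$ and $R=Y(\pi/2)$. Left multiplication by $g^{-1}$ preserves second rows, so $\pi_g[F]=F$. Thus

$$
\Phi[\pi_g[F]](R)=0,\qquad \pi_g[\Phi[F]](R)=\Phi[F](Y(\pi/4))=\tfrac12 .
$$

This contradicts equation (12) in Theorem 1 of (Shen et al. 2021).

The failure does not depend on how smoothness is interpreted at the poles. Multiply F by a smooth cutoff in the position that equals 1 near $Y(\pi/4)n$ and is supported within distance π/8 of that point. The two values are unchanged, and now F and $\pi_g[F]$ both vanish near the poles.

The uncut F also occurs inside a network. It is positive, and it equals $\Psi[s]$ for $s(P)=3+P_2$ and $H=1+\xi_1$. Since $\pi_g[s]=s$, the network Φ ∘ ReLU ∘ Ψ contradicts Theorem 2 of that work as well.

In fact, the condition in our Theorem 1 cannot be weakened.

**Theorem 2.** *Suppose that $\Phi[\pi_g[F]](R)=\Phi[F](g^{-1}R)$ for all $F\in C^\infty(SO(3))$ and all g, R such that R and $g^{-1}R$ are nonpolar. Then the derivative weights are uniform.*

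**Remark.** The printed Φ does satisfy a related identity for all weights. Suppose that $R'=g^{-1}R$ is nonpolar. The equivariance of Ψ is a local statement, so we may apply it to each function $F(\cdot,A_{R'}A)$ and integrate:

$$
\Phi[F](R')=\int\chi^{(A_R)}_{w_A}\big[Q\mapsto F(g^{-1}Q,\ A_{R'}A)\big](P_R)\,d\nu(A).
$$

This proves the published identity if it is read with the rotated orientation index frozen during differentiation. The right side is not $\Phi[\pi_g[F]](R)$ in general, however. There the index is $A_{g^{-1}\bar QA_R}A$, which equals $A_{R'}A$ at $Q=P_R$ but varies with Q.

### Equivariant Network Architectures

For a pointwise nonlinearity σ and corrected layers $\Phi^\parallel_1,\dots,\Phi^\parallel_L$, let

$$
T=\Phi^\parallel_L\circ\sigma\circ\cdots\circ\sigma\circ\Phi^\parallel_1\circ\sigma\circ\Psi .
$$

**Theorem 3.** *Let $s\in C^\infty(\mathcal S^2)$ and $g\in SO(3)$. If σ is smooth, then $T[\pi_g[s]]=\pi_g[T[s]]$ everywhere. For any other σ, such as ReLU, evaluate the layers by (5) wherever the derivatives and integrals exist. Then the two sides are defined at the same frames and agree there.*

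## Implementation

### Estimation of Partial Derivatives

Consider a mesh in which each vertex P has at most six neighbors $\bar Pu(x^{(l)})$, with $|x^{(l)}|\le\rho\le1/2$. For a function h on the chart, let $p_h$ be the polynomial of degree at most two that has $p_h(0)=h(0)$ and fits h at the points $x^{(l)}$ by least squares. We make the following assumption.

**(S)** The matrix $V_P$ with rows $(y_1,\ y_2,\ y_1^2/2,\ y_1y_2,\ y_2^2/2)$, where $y=x^{(l)}/\rho$, satisfies $\|V_Pz\|\ge c\|z\|$ for all z. Here c > 0 is independent of P and of the mesh level.

We do not verify (S) for a particular family of meshes.

### Discretization of SO(2)

Let $A_i=Z(2\pi i/N)$. At a vertex P, put $h(x)=s(\bar Pu(x))$ and $h_{ij}(x)=F(\bar P\,t(x)A_iA_j)$, and define

$$
\widetilde\Psi[s](P,i)=H(A_i^{-1}\nabla;w)[p_h](0),
$$

$$
\widetilde\Phi^{\parallel}[F](P,i)=\frac{\nu(SO(2))}{N}\sum_{j=0}^{N-1}H(A_i^{-1}\nabla;w_{A_j})[p_{h_{ij}}](0).
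$$

The first is the discrete input layer of (Shen et al. 2021). The second differs from their discrete hidden layer in that it samples F at transported frames.

### Equivariance Error Analysis

A rotation usually moves grid frames off the grid, so we compare with the rotated continuous output.

**Theorem 4.** *Assume (S), and fix the weights and smooth signals s and F. Uniformly in g, P and i,*

$$
\widetilde\Psi[\pi_g[s]](P,i)=\pi_g[\Psi[s]](\bar PA_i)+O(\rho).
$$

*If, in addition, ν is a multiple of Haar measure and $A\mapsto w_A$ is C², then*

$$
\widetilde\Phi^{\parallel}[\pi_g[F]](P,i)=\pi_g[\Phi^{\parallel}[F]](\bar PA_i)+O(\rho)+O(N^{-2}).
$$

The second estimate uses exact samples at the transported frames. An implementation that stores only N orientations per vertex must interpolate, and that error is not included.

## Conclusions

Written in the frame R itself, the input layer of a PDO-eS²CNN is equivariant by associativity. The same holds for the hidden layer when orientations are compared by parallel transport. Without transport, the hidden layer is equivariant only for uniform derivative weights, so that its derivatives see only the average of the feature map over orientations.

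## Supplementary Material

### Proof of Theorem 2

By linearity, the hypothesis holds for complex-valued F. Fix an integer $m\neq0$, write $A=Z(\theta)$, and put $\hat w_k=\int e^{\mathrm im\theta}\,d\mu_k$.

Take $B\in SO(2)$, and let $g=Y(\pi/4)$, $R'=Y(\pi/4)B$ and $R=gR'=Y(\pi/2)B$. The rotations $g^{-1}r_R(x)$ and $r_{R'}(x)$ both send n to $R'u(x)$, and they agree at x = 0. Hence, near 0,

$$
g^{-1}r_R(x)=r_{R'}(x)\,Z(\psi(x))
$$

for a smooth ψ with $\psi(0)=0$. Cancelling B on the right and writing $y=Bx$, we get

$$
g^{-1}\,\overline{Y(\pi/2)u(y)}=\overline{Y(\pi/4)u(y)}\;Z(\psi(x)).
$$

By (7), the (2,1) entries give $0=y_2+\psi(x)+O(|x|^2)$. So $\psi(x)=a\cdot x+O(|x|^2)$, where $a=-B^T(0,1)^T$. As B varies, a runs through all unit vectors.

The map $(x,\theta)\mapsto r_{R'}(x)Z(\theta)$ parameterizes a neighborhood of the circle $R'\,SO(2)$ diffeomorphically. Given a smooth f, a cutoff in x therefore yields a smooth F with

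$$
F(r_{R'}(x)Z(\theta))=f(x)e^{\mathrm im\theta}\qquad\text{for small }x.
$$

By (6), $\Phi[F](R')=D_{\hat w}[f]$ and $\Phi[\pi_g[F]](R)=D_{\hat w}[fe^{\mathrm im\psi}]$. The hypothesis now says that

$$
D_{\hat w}\big[f\,(e^{\mathrm im\psi}-1)\big]=0 .
$$

For $f(x)=a\cdot x$, the function in brackets is $\mathrm im(a\cdot x)^2+O(|x|^3)$. Thus $\hat w_4a_1^2+\hat w_5a_1a_2+\hat w_6a_2^2=0$ for all unit vectors a, so $\hat w_4=\hat w_5=\hat w_6=0$. Taking f = 1 then gives $\hat w_2a_1+\hat w_3a_2=0$ for all unit vectors a, so $\hat w_2=\hat w_3=0$.

All Fourier coefficients of $\mu_2,\dots,\mu_6$ with $m\ne0$ therefore vanish. Trigonometric polynomials are dense in the continuous functions on the circle, so these measures are multiples of Haar measure. ∎

### Proof of Theorem 3

A pointwise σ commutes with $\pi_g$. If σ is smooth, every intermediate feature map is smooth by (5), and Theorem 1 applies to each layer in turn.

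For general σ, recall from the proof of (4) that the two sides at a given frame differentiate and integrate identical functions. This remains true when F is only partially defined, with $\pi_g$ moving its domain by g. So one side exists exactly when the other does, and then they are equal. Induction on the layers completes the proof. ∎

### Proof of Theorem 4

Let h be any function of the form $s(Ru(x))$ or $F(R\,t(x)A)$. By compactness, its third derivatives on $|x|\le1/2$ are bounded uniformly in R and A. If q is its second-order Taylor polynomial at 0, the vector $e=\big(h(x^{(l)})-q(x^{(l)})\big)_l$ therefore has norm $O(\rho^3)$.

By the definition of least squares, the vector of values of $p_h-q$ at the points $x^{(l)}$ is the orthogonal projection of e onto the range of $V_P$. Its norm is thus also $O(\rho^3)$. By (S), the polynomial $y\mapsto(p_h-q)(\rho y)$ has coefficients $O(\rho^3)$. So the derivatives of $p_h$ and h of order d at 0 differ by $O(\rho^{3-d})$, for d = 1, 2.

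It follows that $\widetilde\Psi[\pi_g[s]](P,i)=\Psi[\pi_g[s]](\bar PA_i)+O(\rho)$, uniformly in g, P and i.

For the hidden layer, the formula for τ gives $A\tau(v)A^{-1}=\tau(Av)$ for $A\in SO(2)$. With $R=\bar PA_i$ and $Q=\bar Pu(x)$, this yields

$$
R\,\tau(R^{-1}Q)A_j=\bar P\,t(x)A_iA_j .
$$

Hence, up to $O(\rho)$, the value $\widetilde\Phi^\parallel[\pi_g[F]](P,i)$ is the N-point trapezoidal sum for the integral (3) that defines $\Phi^\parallel[\pi_g[F]](R)$. By (5), the integrand is periodic and C² in the angle of A, with second derivative bounded uniformly in g and R. The trapezoidal error is therefore $O(N^{-2})$.

Both estimates now follow from (4). ∎
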